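# Transfer Learning in Bandits from Many Short Games: Optimal Regret and the Price of Unknown Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Before playing a stochastic bandit for $T$ rounds, a learner receives the logs of $M$ earlier games, each with its own environment and its own unknown adaptive policy. For fixed $M$, Prevost, Mathieu, Radji and Maillard (2026) prove a regret bound in which the information of the sources adds up and the unknown policies cost nothing. We determine how far this extends.

The additive bound is attainable when $M=o(\ln T)$. For every $c>0$, no algorithm attains it when $M=c\ln T$. At this scale we find the optimal regret constant for i.i.d. sources of any fixed length $n$, and we show that unknown policies can cancel the whole benefit of transfer. A source can carry $(1-o(1))\ln\ln n$ nats of which only $o(1)$ are usable, and this amount is maximal. For Bernoulli sources that share a randomized policy, the threshold for useful transfer is a Gauss quadrature node if the policy is known, and is strictly worse otherwise. Already with $n=3$, a learner who knows the policy can have regret $o(\ln T)$, while no number of sources helps a learner who does not.

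## 1 Introduction

Bandit algorithms are often deployed where similar experiments have already been run. A new clinical site may inherit records from dozens of earlier sites. Each of them treated a few patients, served its own population, and allocated treatments by a rule that was not recorded.

Prevost, Mathieu, Radji and Maillard (2026), abbreviated PMRM below, study such data for rewards in $[0,1]$. A known tolerance $L_k$ links the source and target means of arm $k$. With a fixed number $M$ of independent sources, their algorithm KL-UCB-Transfer pulls a suboptimal arm $a$ at most

$$
\frac{\mathbb E\Big[\Big(\ln T-\sum_{i}N_a^{(i)}\,\mathcal K_{\inf}(\rho_a^{(i)},\mu_1-L_a)\Big)_+\Big]}{\mathcal K_{\inf}(\nu_a,\mu_1)}+o(\ln T) \tag{1}
$$

times in expectation. Here $\nu$ is the target, $\mu_1$ is its best mean, and source $i$ supplies $N_a^{(i)}$ samples of law $\rho_a^{(i)}$.

In (1) the contributions of the sources add up, and nothing is charged for not knowing their policies. The remainder, however, grows exponentially with $M$, while sources of bounded length affect the leading term only once $M$ is of order $\ln T$. We show that both features of (1) are lost at exactly this order, and we find the bound that replaces it.

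**Our contributions.**

1. **Lower bound and matching algorithm.** With $c\ln T$ sources drawn from an unknown population, the optimal constant for arm $a$ is $(1-c\mathcal J_a)_+/\mathcal K_{\inf}(\nu_a,\mu_1)$. The usable information $\mathcal J_a$ depends on what is known about the policies (Theorems 1 and 3).
2. **Exact range of additivity.** A modified index attains (1) for $M=o(\ln T)$, counting the sources that are informative by a fixed margin (Theorem 4). At $M=c\ln T$, the expression (1) can be $o(\ln T)$ while every consistent algorithm pays nearly the full classical regret (Corollary 6).
3. **Information hidden by adaptivity.** The largest amount of information per source that can be lost entirely is $(1+o(1))\ln\ln n$ (Theorem 5).
4. **Threshold for useful transfer.** For Bernoulli sources, we compute the threshold under a known policy and show that an unknown policy makes it strictly worse. This covers Thompson sampling sources. In an explicit family, the two thresholds approach the ideal one at rates $n^{-2}$ and $n^{-1}$ (Theorem 7).

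**Outline.** Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 to 6 give the lower bound, the algorithm and its guarantees. Sections 7 and 8 contain the two separations, and Section 9 concludes. All proofs are in the appendices.

## 2 Related work and context

| Work | Number of sources | Source policy | Guarantee |
|---|---|---|---|
| Cheung and Lyu (2024) | One | Fixed sample sizes | Order of the regret |
| Prevost, Mathieu and Maillard (2025) | One | Fixed sample sizes | Exact constant, Gaussian rewards |
| PMRM | Constant | Unknown, adaptive | Upper bound; lower bound for one source |
| **This paper** | **Growing with $T$** | **Unknown adaptive, non-adaptive, or known** | **Exact constants and separations** |

**Classical bandits.** The problem-dependent lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). We use the change of measure of Garivier, Ménard and Stoltz (2019) and the KL-UCB analysis of Cappé et al. (2013) and Garivier et al. (2022).

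**E-values and optional stopping.** The duality between log-optimal e-values and information projections is developed by Grünwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025). Lemma 9(c) is a version of it for compact families. The preprint arXiv:2612.15875 relates log-optimal e-values to optimal bandit regret. Dominating $\mathcal K_{\inf}$ by a mixture of martingales is a universal portfolio argument (Cover and Ordentlich, 1996; Agrawal, Juneja and Koolen, 2021). Iterated-logarithm costs of optional stopping go back to Farrell (1964) and Darling and Robbins (1967). Theorem 5 shows that such a cost can be charged once per source, so that it reaches the leading term of the regret.

**Many short samples.** Samples of length $n$ identify only $n$ moments of a Bernoulli mixing law (Tian, Kong and Valiant, 2017; Lee and Kennedy, 2026), and quadrature is a classical tool for mixtures (Lindsay, 1989). For panel data, Bonhomme, Dano and Graham (2023) show that feedback which varies across units can destroy identification. They describe the identified sets by linear programs. Section 8 rests on the same mechanism, and obtains the boundary relevant to transfer in closed form. Chakraborty and Maity (2026) study a growing number of sources in estimation problems.

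**Closest related work.** Our starting point is the multi-source theorem in Section 8 of PMRM. We borrow their additive index and their use of an exponential moment to protect the optimal arm. They keep $M$ fixed, so our lower bounds do not contradict their theorem.

**Gap with the literature.** To our knowledge, no optimal regret constant was known for a growing number of heterogeneous sources. It was also not known whether unknown source policies can have a first-order cost in this model.

## 3 Problem formulation

### 3.1 Classical setting

Let $\mathcal P$ be the set of laws on $[0,1]$, and let $\mu(\rho)$ be the mean of $\rho\in\mathcal P$. We write $P[f]=\int f\,dP$, and $\mathrm{kl}$ for the Bernoulli divergence. For $x<1$, set

$$
\mathcal K_{\inf}(\rho,x)=\inf\{\mathrm{KL}(\rho,\tilde\rho):\tilde\rho\in\mathcal P,\ \mu(\tilde\rho)>x\}.
$$

This is zero when $x\le\mu(\rho)$.

The target $\nu\in\mathcal P^K$ has means $\mu_k<1$ and a unique best arm, labelled $1$ in the analysis. The learner pulls arm $k$ a total of $N_k(T)$ times in $T$ rounds. Its regret is $\sum_k(\mu_1-\mu_k)\mathbb E[N_k(T)]$.

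### 3.2 Transfer from a population of sources

A source game of length $n$ produces a log $H=(A_1,Y_1,\dots,A_n,Y_n)$ of arms and rewards. The log lies in the compact space $\mathcal H=(\{1,\dots,K\}\times[0,1])^n$. We write $H_t$ for its first $t$ rounds and $N'_k$ for its number of pulls of arm $k$.

A **population** $G$ is the joint law of $(\rho,H)$ obtained by drawing an environment $\rho\in\mathcal P^K$ and running a policy $\sigma_\rho$ on it. The policy may be randomized and depends measurably on $\rho$. This dependence does not mean that a source knows its environment. It arises as soon as each source is drawn from a list of environment–policy pairs.

The learner receives $M=M(T)$ independent logs $H^{(1)},\dots,H^{(M)}$ from an unknown population $G$. Their common law is denoted $P$, and they are independent of the target's reward sequences. PMRM reveal only the samples of each arm. Revealing full logs makes our lower bounds stronger.

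**What the learner knows.** The learner knows that $G$ belongs to one of three models $\mathsf C$.

- $\mathsf{ad}$: the policies are arbitrary. This is the setting of PMRM.
- $\mathsf{na}$: every $\sigma_\rho$ is non-adaptive, meaning that it ignores the rewards.
- $\pi'$: every $\sigma_\rho$ equals a known policy $\pi'$, whose action probabilities are continuous in the past rewards.

**Link with the target.** Tolerances $L_k\ge0$ are known. An instance $(\nu,G)$ is **admissible** if $G\in\mathsf C$ and the optimal arm satisfies

$$
\mu_1\le\mu(\rho_1)+L_1\qquad G\text{-almost surely}. \tag{2}
$$

This is the hypothesis under which PMRM prove (1), with equality allowed. We write $m_a=\mu_1-L_a$.

## 4 Lower bound

Fix $n$, the sequence $M(T)$ and the model. An algorithm is **$\mathsf C$-consistent** if $\mathbb E[N_a(T)]=o(T^\eta)$ for every $\eta>0$, every admissible instance and every suboptimal arm $a$. Without prior data, consistency forces $\mathbb E[N_a(T)]\ge(1-o(1))\ln T/\mathcal K_{\inf}(\nu_a,\mu_1)$. We call this the classical rate.

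Arm $a$ can have a target mean above $\mu_1$ only if all its source means exceed $m_a$. The logs are useful to the extent that they refute this possibility. For $m<1$, let $\mathcal Q_a^{\mathsf C}(m)$ be the set of laws of $H$ under populations in $\mathsf C$ with $\mu(\rho_a)\ge m$ almost surely. Define

$$
\mathcal J_a^{\mathsf C}(m)=\inf_{Q\in\mathcal Q_a^{\mathsf C}(m)}\mathrm{KL}(P,Q),
\qquad
\mathcal I_a(m)=\mathbb E_G\big[N'_a\,\mathcal K_{\inf}(\rho_a,m)\big].
$$

We call $\mathcal J$ the **usable information** of a source. The **nominal information** $\mathcal I$ is what a source contributes on average to the sum in (1).

**Theorem 1.** *Consider a $\mathsf C$-consistent algorithm, an admissible instance and a suboptimal arm $a$.*

*(i) If $M/\ln T\to c\in[0,\infty)$, then*

$$
\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\ln T}\ge\frac{\big(1-c\,\mathcal J_a^{\mathsf C}(m_a)\big)_+}{\mathcal K_{\inf}(\nu_a,\mu_1)}.
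$$

*(ii) If $\mathcal J_a^{\mathsf C}(m)=0$ for some $m\in(m_a,1)$, then this lower limit is at least $1/\mathcal K_{\inf}(\nu_a,\mu_1)$, however fast $M$ grows.*

The proof is in Appendix E. The next statement, proved in Appendix C, compares the two notions of information.

**Proposition 2.** *If $G\in\mathsf C$, then $\mathcal J_a^{\mathsf{ad}}\le\mathcal J_a^{\mathsf C}\le\mathcal I_a$. All three are equal if $\rho_a$ is the same in every source.*

Unknown policies are therefore harmless when the sources are homogeneous. The losses below come from combining them with heterogeneity.

## 5 Algorithm

### 5.1 KL-UCB with an evidence term

Suppose that for each arm $k$ we compute from the logs a nondecreasing function $W_k:(-\infty,1)\to[0,\infty)$. The value $W_k(x)$ measures the evidence against $\mu_k\ge x$. Let $\hat\nu_k(t)$ be the empirical law of the online rewards of arm $k$, and let $\delta_t=\ln t+\ln\ln t$. Define

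$$
U_k(t)=\sup\big\{x<1:\ N_k(t)\,\mathcal K_{\inf}(\hat\nu_k(t),x)+W_k(x)\le\delta_t\big\},
$$

with $\sup\emptyset=-\infty$.

> **Algorithm KL-UCB$(W)$.** Pull each arm once. After each round $t\ge K$, pull an arm that maximizes $U_k(t)$.

The algorithm does not need to know $T$. Let $\hat\rho_k^{(i)}$ be the empirical law of the $N_k^{(i)}$ rewards of arm $k$ in log $i$. Set

$$
Z_k^{(i)}(x)=N_k^{(i)}\,\mathcal K_{\inf}(\hat\rho_k^{(i)},x-L_k),
$$

with the value $0$ if $N_k^{(i)}=0$. KL-UCB-Transfer is the choice $W_k=\sum_iZ_k^{(i)}$.

**Why this choice must change.** Take $\nu_1=\mathrm{Ber}(3/4)$, let arm 2 always pay $1/2$, and set $L_1=1/4$. Let every source have environment $\nu$ and pull arm 1 once. If $B$ sources observe a zero, then $W_1(0.45)=B\ln(5/4)$. Hence $U_1(t)\le0.45<U_2(t)$ whenever $t\ln t<(5/4)^B$.

Since $B\ge M/5$ with probability tending to one, the regret is at least of order $\min\{T,(5/4)^{M/10}\}$. It is no longer logarithmic once $M$ is a large multiple of $\ln\ln T$, although every source is identical to the target.

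### 5.2 Two evidence functions

The first function treats each source separately:

$$
W_k^{\mathrm{sum}}(x)=\left(\sum_{i=1}^M\ln\left[\frac12+\frac{\exp Z_k^{(i)}(x)}{2(N_k^{(i)}+1)}\right]\right)_+ .
$$

The second learns a test suited to the population. Let

$$
\mathcal F_k^{\mathsf C}(m)=\big\{f\in C(\mathcal H):\ Q[e^f]\le1\text{ for all }Q\in\mathcal Q_k^{\mathsf C}(m)\big\}.
$$

The space $C(\mathcal H)$ is separable. For each arm we can therefore fix a sequence $(u_j,f_j)_{j\ge1}$, with $u_j<1$ rational and $f_j\in\mathcal F_k^{\mathsf C}(u_j)$, such that $\{f_j:u_j=u\}$ is uniformly dense in $\mathcal F_k^{\mathsf C}(u)$ for every rational $u<1$. Set

$$
W_k^{\mathrm{pop}}(x)=\max_{j\le M:\ u_j\le x-L_k}\left(\sum_{i=1}^Mf_j(H^{(i)})-\ln\big(j(j+1)\big)\right)_+ ,
$$

where an empty maximum is $0$.

## 6 Regret upper bounds

Both results of this section are proved in Appendix B.

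**Theorem 3.** *Let $M/\ln T\to c\in[0,\infty]$, with the convention $\infty\cdot0=0$. On every admissible instance and for every suboptimal arm $a$, KL-UCB$(W^{\mathrm{pop}})$ satisfies*

$$
\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\ln T}\le\frac{\big(1-c\,\mathcal J_a^{\mathsf C}(m_a)\big)_+}{\mathcal K_{\inf}(\nu_a,\mu_1)}.
$$

**Comparison with the lower bound.** For finite $c$, Theorems 1 and 3 match on every instance and in all three models. The optimal regret is

$$
\sum_{a\ne1}\frac{(\mu_1-\mu_a)\big(1-c\,\mathcal J_a^{\mathsf C}(m_a)\big)_+}{\mathcal K_{\inf}(\nu_a,\mu_1)}\,\ln T+o(\ln T).
$$

The next result needs neither a population nor a bound on the lengths of the games.

**Theorem 4.** *Consider $M=o(\ln T)$ independent source games whose environments $\rho^{(i)}$ satisfy (2). Their lengths, environments and policies are otherwise arbitrary and may depend on $T$. Fix $\kappa>0$ and a suboptimal arm $a$, and let $\mathcal S=\{i:\mu(\rho_a^{(i)})\le m_a-\kappa\}$. Then KL-UCB$(W^{\mathrm{sum}})$ satisfies*

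$$
\mathbb E[N_a(T)]\le\frac{\mathbb E\Big[\Big(\ln T-\sum_{i\in\mathcal S}N_a^{(i)}\mathcal K_{\inf}(\rho_a^{(i)},m_a)\Big)_+\Big]}{\mathcal K_{\inf}(\nu_a,\mu_1)}+o(\ln T). \tag{3}
$$

*The remainder depends only on $\nu$, $L$, $\kappa$ and the sequence $M(T)$.*

For a fixed finite list of source environments and small $\kappa$, the bounds (1) and (3) have the same leading term.

## 7 The limit of additivity

We now ask how much nominal information can be unusable because the learner cannot exclude adaptivity.

**Theorem 5.**

*(i) For every population of length $n$ and all $m,\varepsilon\in(0,1)$,*

$$
\mathcal J_a^{\mathsf{ad}}(m)\ge(1-\varepsilon)\,\mathcal I_a(m)-1-\ln\Big(2+\frac1\varepsilon\ln\frac n{1-m}\Big).
$$

*(ii) For every $\varepsilon\in(0,1)$ and all large $n$, there is a non-adaptive population, supported on finitely many two-armed Bernoulli environments, such that*

$$
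\mathcal J_2^{\mathsf{na}}(\tfrac12)=\mathcal I_2(\tfrac12)\ge(1-\varepsilon)\ln\ln n
\qquad\text{and}\qquad
\mathcal J_2^{\mathsf{ad}}(\tfrac12)\le\varepsilon .
$$

By (i), at a fixed level $m$, bounded usable information forces $\mathcal I_a(m)\le(1+o(1))\ln\ln n$. The construction in (ii) is thus optimal, including its constant.

In that construction, the sources fix their sample sizes in advance, at widely separated scales, and have means slightly below $1/2$. A fair coin with a suitable stopping rule produces almost the same logs.

**Corollary 6.** *Let $\nu=(\mathrm{Ber}(3/4),\mathrm{Ber}(1/2))$ and $L_1=L_2=1/4$. For all $c>0$ and $\varepsilon\in(0,1)$, there are a length $n$ and an admissible non-adaptive population such that the following hold with $M=\lceil c\ln T\rceil$.*

*(a) The right side of (3) is $o(\ln T)$ for some fixed $\kappa>0$.*

*(b) KL-UCB$(W^{\mathrm{pop}})$, built for the model $\mathsf{na}$, has regret $o(\ln T)$.*

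*(c) Every $\mathsf{ad}$-consistent algorithm satisfies*

$$
\liminf_{T\to\infty}\frac{\mathbb E[N_2(T)]}{\ln T}\ge\frac{1-\varepsilon}{\mathrm{kl}(1/2,3/4)}.
$$

*Consequently, for every $c>0$, no algorithm has the guarantee of Theorem 4 with $M=\lceil c\ln T\rceil$.*

Both results are proved in Appendix C.

## 8 The price of an unknown policy

In Corollary 6, a larger supply of sources may still compensate for the loss. We now exhibit a loss that no number of sources can repair. Define the **transfer level** of arm $a$ as

$$
\ell^{\mathsf C}=\sup\{m<1:\mathcal J_a^{\mathsf C}(m)=0\}.
$$

Theorems 1 and 3 give a dichotomy.

- If $\ell^{\mathsf C}<\mu_1-L_a$, a large enough multiple of $\ln T$ sources reduces $\mathbb E[N_a(T)]$ to $o(\ln T)$.
- If $\ell^{\mathsf C}>\mu_1-L_a$, the classical rate is unavoidable for every $M$.

The transfer level thus plays the role of the source mean in PMRM's improvement condition. The additive formula would place it at the smallest source mean.

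**Bernoulli sources with a common policy.** Take $K=2$, $a=2$ and $n=2r-1\ge3$. In each source, $\rho_1=\nu_1$ and $\rho_2=\mathrm{Ber}(\theta)$ with $\theta\sim F$. The law $F$ has infinite support, contained in $[\alpha,\beta]\subset(0,1)$.

All sources run the same policy $\pi'$, continuous in the rewards. We assume that, as long as only arm 2 has been pulled, $\pi'$ pulls it with probability strictly between $0$ and $1$. This includes the first round. Uniform sampling and Thompson sampling with Beta priors are examples.

Let $z_1$ be the smallest zero of the degree-$r$ orthogonal polynomial of $F$, and let

$$
\bar\ell=\frac{\int\theta(1-\theta)^{n-1}\,dF}{\int(1-\theta)^{n-1}\,dF}.
$$

**Theorem 7.** *In this setting:*

*(i) $\ell^{\pi'}=z_1$. If $\pi'$ ignores the rewards, then also $\ell^{\mathsf{na}}=z_1$.*

*(ii) $z_1<\ell^{\mathsf{ad}}\le\bar\ell$.*

*(iii) Suppose that $\pi'$ pulls arm 2 with probability $q$ in each round until it first pulls arm 1, and then stays on arm 1. If $0<q\le\min\{\alpha,1-\beta\}$, then $\ell^{\mathsf{ad}}=\bar\ell$.*

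The proof is in Appendix D. For every $F$ and $\pi'$ as above, there is therefore an interval of values of $\mu_1-L_2$ on which knowing the policy is worth the entire logarithmic regret.

**An example with three rounds.** Let $n=3$, let $F$ be uniform on $[1/4,3/4]$, and use the policy of (iii) with $q=1/4$. Then

$$
z_1=\frac12-\frac1{4\sqrt3}\approx0.356,\qquad \ell^{\mathsf{ad}}=\frac{11}{26}\approx0.423 .
$$

Take $\nu=(\mathrm{Ber}(0.7),\mathrm{Ber}(0.5))$ and $L_1=L_2=0.3$, so that $\mu_1-L_2=0.4$. Thirty percent of the sources are informative in the sense of PMRM. A learner who knows the policy, or merely knows that the sources are non-adaptive, gets regret $o(\ln T)$ from $O(\ln T)$ sources. An $\mathsf{ad}$-consistent learner pays the classical rate for every $M$.

**Dependence on the length.** Let $F$ be uniform on $[\alpha,\beta]$ and use the policy of (iii). The asymptotics of the extreme Legendre zero (Szegő, 1975, Theorem 8.1.2) and a direct integration give

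$$
\ell^{\pi'}-\alpha\sim\frac{j_0^2(\beta-\alpha)}{n^2},\qquad \ell^{\mathsf{ad}}-\alpha\sim\frac{1-\alpha}{n},
$$

where $j_0\approx2.405$ is the first positive zero of the Bessel function $J_0$. To reach the same transfer level, games with unknown policies must be quadratically longer. This parallels the gap between the Lanczos and power methods for an extreme eigenvalue (Kuczyński and Woźniakowski, 1992).

**Two-sided tolerances.** The lower bounds in the three-round example and in Corollary 6(c) still hold if consistency is required only when $|\mu_k-\mu(\rho_k)|<L_k$ for all arms and all sources. See the end of Appendix E.

## 9 Conclusion

Information from sources with unknown adaptive policies adds up as long as there are $o(\ln T)$ of them. At the scale $\ln T$, the regret is governed by the usable information $\mathcal J$. This quantity can be zero under unknown policies and positive under a known one. Recording how past experiments allocated their samples can therefore change the leading term of the regret.

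Several questions remain. The function $W^{\mathrm{pop}}$ establishes attainability but is not an efficient procedure. Theorems 1 and 3 keep $n$ fixed and impose only condition (2), and two-sided constraints on all arms may permit a smaller constant on some instances. For general policies such as Thompson sampling, Theorem 7 proves a strict gap but does not give the value of $\ell^{\mathsf{ad}}$.

## References

- S. Agrawal, S. Juneja and W. M. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.* arXiv:2612.15875, 2026.
- S. Bonhomme, K. Dano and B. S. Graham. Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733, 2023.
- A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
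- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.
- A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- W. C. Cheung and L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. ICML, 2024.
- T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 1996.
- D. A. Darling and H. Robbins. Iterated logarithm inequalities. *PNAS*, 1967.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.
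- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- P. Grünwald, R. de Heide and W. M. Koolen. Safe testing. *JRSS B*, 2024.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810, 2025.
- J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
- B. G. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 1989.
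- A. Prevost, T. Mathieu and O.-A. Maillard. Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv:2509.19098, 2025.
- A. Prevost, T. Mathieu, W. Radji and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. NeurIPS, 2017.

## Appendix A. Useful lemmas

The first lemma collects known facts (Honda and Takemura, 2010; Cappé et al., 2013; Garivier et al., 2022).

**Lemma 8.** *Let $\rho\in\mathcal P$ and $0<x<1$, and let $\hat\rho_s$ be the empirical law of $s$ independent draws from $\rho$.*

*(a) $\mathcal K_{\inf}(\rho,x)=\max_{b\in[0,1]}g_{\rho,x}(b)$, where $g_{\rho,x}(b)=\int\ln\big(1-b+b\frac{1-y}{1-x}\big)\,d\rho(y)$. Moreover,*

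$$
2(x-\mu(\rho))_+^2\le\mathcal K_{\inf}(\rho,x)\le\ln\frac1{1-x}.
$$

*(b) For $0<\varepsilon<x$, the difference $\mathcal K_{\inf}(\rho,x)-\mathcal K_{\inf}(\rho,x-\varepsilon)$ lies in $[0,\varepsilon/(1-x)]$. It is at least $2\varepsilon^2$ if $\mu(\rho)<x-\varepsilon$.*

*(c) If $\mu(\rho)=x$ and $u\ge0$, then $\mathbb P(\mathcal K_{\inf}(\hat\rho_s,x)>u)\le e(2s+1)e^{-su}$.*

*(d) If $\mu(\rho)<x$ and $\varepsilon>0$, then $\mathbb P(\mathcal K_{\inf}(\hat\rho_s,x)\le\mathcal K_{\inf}(\rho,x)-\varepsilon)\le e^{-\gamma s}$, where $\gamma>0$ depends only on $x$ and $\varepsilon$.*

For an arm $k$, a level $m\in(0,1)$ and $b\in[0,1]$, define a function of the log by

$$
\Pi_{k,m}(b)=\prod_{t:A_t=k}\Big(1-b+b\,\frac{1-Y_t}{1-m}\Big).
$$

If $\mu(\rho_k)\ge m$, the partial products form a nonnegative supermartingale under any policy. Hence

$$
\mathbb E[\Pi_{k,m}(b)]\le1\quad\text{whenever }\mu(\rho_k)\ge m\text{ almost surely}. \tag{4}
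$$

For any population and any $b<1$, conditioning on each round gives

$$
\mathbb E[\ln\Pi_{k,m}(b)\mid\rho]=\mathbb E[N'_k\mid\rho]\;g_{\rho_k,m}(b). \tag{5}
$$

**Lemma 9.** *Let $G\in\mathsf C$ and $m<1$.*

*(a) The set $\mathcal Q_a^{\mathsf C}(m)$ is nonempty, convex and weakly compact. The infimum defining $\mathcal J_a^{\mathsf C}(m)$ is attained.*

*(b) The function $\mathcal J_a^{\mathsf C}$ is finite, nondecreasing and continuous on $(-\infty,1)$.*

*(c) $\mathcal J_a^{\mathsf C}(m)=\sup\{P[f]:f\in\mathcal F_a^{\mathsf C}(m)\}$.*

*Proof.* (a) Equip $\mathcal P$ with the weak topology, so that $\mathcal P^K\times\mathcal H$ is a compact metric space. By disintegration, a law on this space is a population if and only if

$$
\mathbb E\big[\phi(\rho,H_{t-1},A_t)\,\big(\psi(Y_t)-\rho_{A_t}[\psi]\big)\big]=0
$$

for all $t\le n$ and all continuous $\phi,\psi$. The model $\mathsf{na}$ is obtained by letting $\phi$ depend also on $A_{t+1},\dots,A_n$. The model $\pi'$ adds the constraints

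$$
\mathbb E\big[\phi(\rho,H_{t-1})\,\big(\mathbf 1\{A_t=k\}-\pi'(k\mid H_{t-1})\big)\big]=0 .
$$

The condition on the means is $\mathbb E[(m-\mu(\rho_a))_+]=0$, and $\rho_a=\mathrm{Ber}(1)$ satisfies it.

All these constraints are linear and have continuous integrands. They define a nonempty convex compact set, whose image under the $H$-marginal is $\mathcal Q_a^{\mathsf C}(m)$. The infimum is attained because $\mathrm{KL}$ is lower semicontinuous.

(b) Monotonicity is clear, and $\mathcal J_a^{\mathsf C}(m)=0$ for $m\le0$. Let $m<m'<1$ and put $\varepsilon=(m'-m)/(1-m)$. Take a population that generates some $Q\in\mathcal Q_a^{\mathsf C}(m)$. Keep its policies, and replace $\rho_a$ by $(1-\varepsilon)\rho_a+\varepsilon\,\mathrm{Ber}(1)$.

The new law $Q'$ of the log belongs to $\mathcal Q_a^{\mathsf C}(m')$ and satisfies $Q'\ge(1-\varepsilon)^nQ$. Therefore

$$
\mathrm{KL}(P,Q')\le\mathrm{KL}(P,Q)+n\ln\frac{1-m}{1-m'}. \tag{6}
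$$

Taking the infimum over $Q$ gives finiteness and continuity.

(c) The Donsker–Varadhan formula can be written

$$
\mathrm{KL}(P,Q)=\sup_{f\in C(\mathcal H)}\big\{P[f]+1-Q[e^f]\big\}. \tag{7}
$$

It gives $P[f]\le\mathcal J_a^{\mathsf C}(m)$ for every $f\in\mathcal F_a^{\mathsf C}(m)$.

The expression in braces is continuous and affine in $Q$, and continuous and concave in $f$. By (a) and the minimax theorem of Sion (1958),

$$
\mathcal J_a^{\mathsf C}(m)=\sup_f\{P[f]+1-s_f\},\qquad s_f=\max_{Q\in\mathcal Q_a^{\mathsf C}(m)}Q[e^f].
$$

Since $1-s_f\le-\ln s_f$ and $f-\ln s_f\in\mathcal F_a^{\mathsf C}(m)$, the reverse inequality follows. ∎

## Appendix B. Proofs of Theorems 3 and 4

Both proofs use the following decomposition.

**Lemma 10.** *Suppose that $\mathbb E[e^{W_1(\mu_1)}]\le2$. Let $\mu_a<x<\mu_1$ and $0<\varepsilon<\mathcal K_{\inf}(\nu_a,x)$. For $T\ge3$, KL-UCB$(W)$ satisfies*

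$$
\mathbb E[N_a(T)]\le\frac{\mathbb E[(\delta_T-W_a(x))_+]}{\mathcal K_{\inf}(\nu_a,x)-\varepsilon}+C(1+\ln\ln T),
$$

*where $C$ depends only on $\nu$, $x$ and $\varepsilon$.*

*Proof.* Put $y=(x+\mu_1)/2$, and let $\hat\nu_{k,s}$ be the empirical law of the first $s$ target rewards of arm $k$. If arm $a$ is pulled in round $t+1>K$, then either $U_1(t)<y$ or $U_a(t)\ge y$.

*First case.* Let $V=\sup_{s\ge1}s\,\mathcal K_{\inf}(\hat\nu_{1,s},y)$. The event $U_1(t)<y$ implies $V+W_1(\mu_1)>\delta_t$.

For $u\ge0$, the inequality $s\,\mathcal K_{\inf}(\hat\nu_{1,s},y)>u$ forces $\mu(\hat\nu_{1,s})<y$. Lemma 8(b) then gives $\mathcal K_{\inf}(\hat\nu_{1,s},\mu_1)>u/s+2(\mu_1-y)^2$. By Lemma 8(c),

$$
\mathbb P(V>u)\le C_1e^{-u},\qquad C_1=1+\sum_{s\ge1}e(2s+1)e^{-2s(\mu_1-y)^2}.
$$

This bound is trivially true for $u<0$ as well. Since $V$ is independent of the logs, $\mathbb P(U_1(t)<y)\le2C_1/(t\ln t)$. The sum over $t\le T$ is $O(1+\ln\ln T)$.

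*Second case.* Since $x<y$, monotonicity gives $s\,\mathcal K_{\inf}(\hat\nu_{a,s},x)\le\delta_T-W_a(x)$ for $s=N_a(t)$. Each value of $s$ accounts for at most one pull. Such an $s$ satisfies

$$
s\le\frac{(\delta_T-W_a(x))_+}{\mathcal K_{\inf}(\nu_a,x)-\varepsilon}
\qquad\text{or}\qquad
\mathcal K_{\inf}(\hat\nu_{a,s},x)\le\mathcal K_{\inf}(\nu_a,x)-\varepsilon .
$$

By Lemma 8(d), the expected number of $s$ of the second kind is bounded. ∎

### B.1 Proof of Theorem 3

If $u_j\le\mu_1-L_1$, admissibility gives $P\in\mathcal Q_1^{\mathsf C}(u_j)$, so $P[e^{f_j}]\le1$. By independence of the logs,

$$
\mathbb E\big[e^{W_1^{\mathrm{pop}}(\mu_1)}\big]\le1+\sum_{j\ge1}\frac1{j(j+1)}=2 .
$$

Lemma 10 therefore applies. If $c\,\mathcal J_a^{\mathsf C}(m_a)=0$, use $W_a\ge0$ and let $T\to\infty$, then $\varepsilon\to0$ and $x\uparrow\mu_1$.

Otherwise $M\to\infty$. Fix $0<v<\mathcal J_a^{\mathsf C}(m_a)$. By Lemma 9(b,c) and density, the sequence attached to arm $a$ contains a pair with $u_j<m_a$ and $P[f_j]>v$. Let $\max\{\mu_a,u_j+L_a\}<x<\mu_1$. The law of large numbers gives $\mathbb P(W_a^{\mathrm{pop}}(x)\ge Mv)\to1$, and hence

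$$
\limsup_{T\to\infty}\frac{\mathbb E[(\delta_T-W_a^{\mathrm{pop}}(x))_+]}{\ln T}\le(1-cv)_+ .
$$

Apply Lemma 10, then let $\varepsilon\to0$, $x\uparrow\mu_1$ and $v\uparrow\mathcal J_a^{\mathsf C}(m_a)$. ∎

### B.2 Proof of Theorem 4

*The optimal arm.* Fix a source, and put $m=\mu_1-L_1$, $N=N_1^{(i)}$ and $Z=Z_1^{(i)}(\mu_1)$. We claim that $\mathbb E[e^Z/(N+1)]\le1$. This is clear if $m\le0$, since then $Z=0$.

If $m>0$, Lemma 8(a) gives $e^Z=\max_b\Pi_{1,m}(b)$. The polynomial $\Pi_{1,m}$ is a nonnegative combination of the terms $b^j(1-b)^{N-j}$, and

$$
b^j(1-b)^{N-j}\le\binom Nj^{-1}=(N+1)\int_0^1u^j(1-u)^{N-j}\,du .
$$

Thus $e^Z/(N+1)\le\int_0^1\Pi_{1,m}(b)\,db$, and (4) proves the claim. Independence of the sources now gives $\mathbb E[e^{W_1^{\mathrm{sum}}(\mu_1)}]\le2$.

*The suboptimal arm.* Let $B=\ln\frac1{1-\mu_1}$. For $i\in\mathcal S$, put $D_i=\mathcal K_{\inf}(\rho_a^{(i)},m_a)$, which lies in $[2\kappa^2,B]$ by Lemma 8(a). Take $x=\mu_1-\varepsilon$, with $\varepsilon<\kappa$ small enough that Lemma 10 applies and

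$$
\varepsilon':=\frac{3\varepsilon}{2\kappa^2(1-\mu_1)}<1 .
$$

Realize the rewards of arm $a$ in source $i\in\mathcal S$ as an infinite i.i.d. sequence, with empirical laws $\hat\rho^{(i)}_{a,s}$. Call $s\ge1$ *bad* if

$$
\mathcal K_{\inf}(\hat\rho^{(i)}_{a,s},m_a)\le D_i-\varepsilon\qquad\text{or}\qquad\ln(2s+2)>\varepsilon s .
$$

Let $\tau_i$ be the largest bad $s$, or $0$ if there is none. By Lemma 8(d), $\mathbb E[\tau_i]\le\sum_ss\,\mathbb P(s\text{ is bad})\le C_2$, where $C_2$ depends only on $m_a$ and $\varepsilon$.

If $N_a^{(i)}>\tau_i$, Lemma 8(b) shows that the $i$-th summand of $W_a^{\mathrm{sum}}(x)$ is at least

$$
N_a^{(i)}\Big(D_i-2\varepsilon-\frac\varepsilon{1-\mu_1}\Big)\ge(1-\varepsilon')N_a^{(i)}D_i .
$$

Every summand, whether or not $i\in\mathcal S$, is at least $-\ln2$. Writing $I=\sum_{i\in\mathcal S}N_a^{(i)}D_i$, we obtain

$$
W_a^{\mathrm{sum}}(x)\ge(1-\varepsilon')I-B\sum_{i\in\mathcal S}\tau_i-M\ln2 .
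$$

Consequently,

$$
\mathbb E[(\delta_T-W_a^{\mathrm{sum}}(x))_+]\le\mathbb E[(\ln T-I)_+]+\varepsilon'\ln T+\ln\ln T+M(BC_2+\ln2).
$$

Insert this in Lemma 10. No constant depends on the sources, $M=o(\ln T)$, and $\mathbb E[(\ln T-I)_+]\le\ln T$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives (3) with the stated uniformity. ∎

## Appendix C. Proofs of Proposition 2, Theorem 5 and Corollary 6

### C.1 Proof of Proposition 2

All three quantities vanish for $m\le0$, so let $0<m<1$. The first inequality follows from the inclusion of the models.

Let $f\in\mathcal F_a^{\mathsf C}(m)$ and fix $\rho$. Replace $\rho_a$ by any $\tilde\rho_a$ of mean above $m$ and run $\sigma_\rho$. The resulting law of the log belongs to $\mathcal Q_a^{\mathsf C}(m)$. By (7) and the chain rule,

$$
\mathbb E[f(H)\mid\rho]\le\mathbb E[N'_a\mid\rho]\,\mathrm{KL}(\rho_a,\tilde\rho_a).
$$

Minimizing over $\tilde\rho_a$ and integrating gives $P[f]\le\mathcal I_a(m)$. Lemma 9(c) yields the second inequality.

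Suppose now that $\rho_a$ is deterministic. For $b<1$, the function $\ln\Pi_{a,m}(b)$ belongs to $\mathcal F_a^{\mathsf{ad}}(m)$ by (4). By (5), its expectation is $\mathbb E[N'_a]\,g_{\rho_a,m}(b)$. Since $g_{\rho_a,m}$ is concave, its supremum over $b<1$ is $\mathcal K_{\inf}(\rho_a,m)$. Hence $\mathcal J_a^{\mathsf{ad}}(m)\ge\mathcal I_a(m)$. ∎

### C.2 Proof of Theorem 5(i)

Let $R=\lceil\varepsilon^{-1}\ln\frac n{1-m}\rceil$ and $\mathcal B=\{0\}\cup\{(1-\varepsilon)^j:1\le j\le R\}$. By (4),

$$
f=\ln\Big(\frac1{R+1}\sum_{b\in\mathcal B}\Pi_{a,m}(b)\Big)\in\mathcal F_a^{\mathsf{ad}}(m).
$$

Fix $\rho$, write $g=g_{\rho_a,m}$, and let $b^*$ maximize $g$. There are two cases.

- If $b^*\ge(1-\varepsilon)^R$, some $b\in\mathcal B$ lies in $[(1-\varepsilon)b^*,b^*]$. Concavity and $g(0)=0$ give $g(b)\ge(1-\varepsilon)g(b^*)$.
- Otherwise $g(b^*)\le b^*/(1-m)\le1/n$, and we take $b=0$.

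In both cases $g(b)\ge(1-\varepsilon)\mathcal K_{\inf}(\rho_a,m)-1/n$. Using (5) and $N'_a\le n$,

$$
\mathbb E[f(H)\mid\rho]\ge(1-\varepsilon)\,\mathbb E[N'_a\mid\rho]\,\mathcal K_{\inf}(\rho_a,m)-1-\ln(R+1).
$$

Integrate over $\rho$ and apply Lemma 9(c). ∎

### C.3 Proof of Theorem 5(ii)

*The population.* Let $R$ be the largest integer with $R^R<n$, so that $\ln R\sim\ln\ln n$. Put

$$
s=\frac\varepsilon2,\qquad p=\frac{\ln R}R,\qquad h=(1-s)\ln\frac1p .
$$

For $1\le j\le R$, let

$$
n_j=R^j,\qquad d_j=\sqrt{2h/n_j},\qquad w_j=p(1-p)^{j-1}.
$$

Set also $n_{R+1}=n$, $d_{R+1}=0$ and $w_{R+1}=(1-p)^R\le1/R$. Note that $\max_jd_j\to0$ as $n\to\infty$.

A source has type $j$ with probability $w_j$. It then has $\rho_1=\mathrm{Ber}(3/4)$ and $\rho_2=\mathrm{Ber}((1-d_j)/2)$. It pulls arm 2 in the first $n_j$ rounds and arm 1 afterwards. We write $\mathbb E_j$ for expectation given type $j$. Let

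$$
\Lambda_j=\prod_{t\le n_j}\big(1+d_j(1-2Y_t)\big)
$$

be the likelihood ratio of type $j$ against a fair coin.

*The non-adaptive model.* Let $f=\ln\Lambda_j$ on logs whose action sequence is that of type $j$, and $f=0$ on all other logs. This function is continuous.

Consider a non-adaptive population with $\mu(\rho_2)\ge1/2$. Given $\rho$ and the actions of type $j$, the factors of $\Lambda_j$ are positive and independent, with means at most $1$. Hence $f\in\mathcal F_2^{\mathsf{na}}(1/2)$. By Pinsker's inequality,

$$
P[f]=\sum_{j\le R}w_jn_j\,\mathrm{kl}\Big(\frac{1-d_j}2,\frac12\Big)=\mathcal I_2(\tfrac12)\ge\Big(1-\frac1R\Big)h .
$$

For large $n$, the right side is at least $(1-\varepsilon)\ln\ln n$. Lemma 9(c) and Proposition 2 give the first claim.

*An adaptive imitation.* Consider the single environment $(\mathrm{Ber}(3/4),\mathrm{Ber}(1/2))$, and put $\Gamma_j=1-p+p\Lambda_j$. The policy starts on arm 2. If it is still there after round $n_j$, for $j\le R$, it moves permanently to arm 1 with probability $p\Lambda_j/\Gamma_j$. It stays with the remaining probability $(1-p)/\Gamma_j$.

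The law $Q$ of its log belongs to $\mathcal Q_2^{\mathsf{ad}}(1/2)$. Take a log of type $j\le R$, and remove the common factor that gives the probability of its rewards in this environment. What remains is $w_j\Lambda_j$ under $P$, and

$$
\frac{p\Lambda_j}{\Gamma_j}\prod_{i<j}\frac{1-p}{\Gamma_i}=\frac{w_j\Lambda_j}{\prod_{i\le j}\Gamma_i}
$$

under $Q$. For type $R+1$, the two factors are $w_{R+1}$ and $w_{R+1}/\prod_{i\le R}\Gamma_i$. Therefore

$$
\mathrm{KL}(P,Q)=\sum_{j=1}^{R+1}w_j\sum_{i\le\min\{j,R\}}\mathbb E_j[\ln\Gamma_i]. \tag{8}
$$

*Terms with $i<j$.* We have $\mathbb E_j[\Lambda_i]=(1+d_id_j)^{n_i}\le e^{2h/\sqrt R}$. Since $\ln\Gamma_i\le p(\Lambda_i-1)$, these terms contribute at most

$$
Rp\,\big(e^{2h/\sqrt R}-1\big)=O\big((\ln R)^2/\sqrt R\big)
$$

to (8).

*Terms with $i=j$.* For $z\ge0$ we have $\ln(1+z)\le s^{-1}\ln(1+z^s)\le z^s/s$. Thus $\mathbb E_j[\ln\Gamma_j]\le p^s\,\mathbb E_j[\Lambda_j^s]/s$. A Taylor expansion gives, uniformly in $j\le R$,

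$$
\mathbb E_j[\Lambda_j^s]=\Big(\frac{(1+d_j)^{1+s}+(1-d_j)^{1+s}}2\Big)^{n_j}\le\exp\big(s(1+s)h+O(h^2/R)\big).
$$

Since $(1+s)h=(1-s^2)\ln(1/p)$, it follows that $\mathbb E_j[\ln\Gamma_j]\le(1+o(1))\,p^{s^3}/s$.

Both bounds tend to zero. Hence $\mathcal J_2^{\mathsf{ad}}(1/2)\le\mathrm{KL}(P,Q)\to0$. ∎

### C.4 Proof of Corollary 6

Here $m_2=1/2$. Take the population of Section C.3, with $n$ so large that $c\,\mathcal I_2(1/2)>1$ and $c\,\mathrm{KL}(P,Q)\le\varepsilon$. It is admissible because $\rho_1=\nu_1$.

With $\kappa=d_R/2$, the sum in (3), divided by $\ln T$, converges in probability to $c\,\mathcal I_2(1/2)>1$. Bounded convergence gives (a). Theorem 3 gives (b), and Theorem 1(i) gives (c).

Finally, suppose that some algorithm had the uniform guarantee (3) with $M=\lceil c\ln T\rceil$. Condition on the source environments, apply (3), and integrate. On arbitrary admissible populations, this shows that the algorithm is $\mathsf{ad}$-consistent. On the population above, it gives $\mathbb E[N_2(T)]=o(\ln T)$ by (a). This contradicts (c). ∎

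## Appendix D. Proof of Theorem 7

We use the Gauss quadrature theorem (Szegő, 1975, Sections 3.3 and 3.4). The zeros $z_1<\dots<z_r$ of the degree-$r$ orthogonal polynomial of $F$ lie in $(\alpha,\beta)$. There is a probability measure $F_r$, with positive weights on exactly these points, that has the same moments as $F$ up to order $2r-1=n$.

By Lemma 9(a), $\mathcal J_2^{\mathsf C}(m)=0$ if and only if $P\in\mathcal Q_2^{\mathsf C}(m)$. All populations constructed below keep $\rho_1=\nu_1$.

For a binary string $y$, let $|y|$ be its length. Let $F(y)$ be its probability under the $F$-mixture of i.i.d. Bernoulli sequences, and let $p_y$ be the posterior mean of $\theta$ given $y$.

### D.1 Part (i)

Under the common policy $\pi'$, the law of the log depends on $F$ only through its moments up to order $n$. Replacing $F$ by $F_r$ therefore leaves $P$ unchanged. This gives $\ell^{\pi'}\ge z_1$, and also $\ell^{\mathsf{na}}\ge z_1$ when $\pi'$ ignores the rewards.

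Conversely, suppose that a population with $\mu(\rho_2)\ge m$ generates $P$. We first find a law $\tilde F$ on $[m,1]$ with the same moments as $F$ up to order $n$.

In the model $\pi'$, the first action is arm 2 with a positive probability that does not depend on $\rho$, and its reward is binary under $P$. So $\rho_2$ is almost surely Bernoulli. Let $\tilde F$ be the law of its mean. A log with $n$ pulls of arm 2 and rewards $y$ has probability $c_y\tilde F(y)=c_yF(y)$, where $c_y>0$ depends only on $\pi'$ and $y$. Hence $\tilde F(y)=F(y)$ for all $y\in\{0,1\}^n$, and the moments agree.

In the model $\mathsf{na}$, condition on $A_1=\dots=A_n=2$. Given $\rho$, the rewards are still i.i.d. Under $P$ they have law $F(\cdot)$. The conditional law of $\mu(\rho_2)$ therefore serves as $\tilde F$.

Now let $g(\theta)=\prod_{k=2}^r(\theta-z_k)$. The polynomial $(\theta-z_1)g(\theta)^2$ has degree $n$ and vanishes at every node. Thus

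$$
0=\int(\theta-z_1)g^2\,dF_r=\int(\theta-z_1)g^2\,d\tilde F\ge(m-z_1)\int g^2\,dF_r .
$$

The last integral is positive, so $m\le z_1$. ∎

### D.2 Part (ii)

*Upper bound.* Let $E$ be the event that $A_1=\dots=A_n=2$ and $Y_1=\dots=Y_{n-1}=0$. It has positive probability under $P$, and $\mathbb E_P[Y_n\mid E]=\bar\ell$. Since $E$ is determined before $Y_n$ is drawn, any population with $\mu(\rho_2)\ge m$ that generates $P$ gives $\mathbb E[Y_n\mid E]\ge m$. Hence $\ell^{\mathsf{ad}}\le\bar\ell$.

*Moving the smallest node.* Consider the map that sends $r$ nodes and $r$ weights to the moments of orders $0,\dots,2r-1$. At $F_r$, its Jacobian is, up to sign, a confluent Vandermonde determinant times the product of the weights. It is therefore nonzero.

By the inverse function theorem, for small $\tau>0$ there is a probability measure $F^\tau$, with atoms $z_1^\tau<\dots<z_r^\tau$ in $(0,1)$, whose moments agree with those of $F$ up to order $n-1$ and whose $n$-th moment is larger by $\tau$. Its nodes and weights converge to those of $F_r$ as $\tau\to0$.

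Let $g_\tau(\theta)=\prod_{k\ge2}(\theta-z_k^\tau)$. The polynomial $(\theta-z_1)g_\tau^2$ is monic of degree $n$, so

$$
(z_1^\tau-z_1)\int g_\tau^2\,dF^\tau=\int(\theta-z_1)g_\tau^2\,dF^\tau=\int(\theta-z_1)g_\tau^2\,dF_r+\tau>0 .
$$

Hence $z_1^\tau>z_1$.

*Hiding the change.* For $y\in\{0,1\}^{n-1}$, let $p_y^\tau$ and $v_y^\tau$ be the posterior mean and variance of $\theta$ under $F^\tau$. As $\tau\to0$ we have $p_y^\tau\to p_y$. The variance $v_y^\tau$ has a positive limit because $r\ge2$.

Draw $\theta\sim F^\tau$ and follow $\pi'$, with one exception. After $n-1$ pulls of arm 2 with rewards $y$, pull arm 2 in the last round with probability

$$
\pi'(2\mid y)\left(1+\frac{(p_y-p_y^\tau)(\theta-p_y^\tau)}{v_y^\tau}\right).
$$

For small $\tau$ this number lies in $(0,1)$, since $0<\pi'(2\mid y)<1$.

Average over the posterior of $\theta$. Given this history, arm 2 is pulled with probability $\pi'(2\mid y)$. It is pulled and pays $1$ with probability $\pi'(2\mid y)\,p_y$. Both values are the same as under $P$.

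The law of $H_{n-1}$, and the law of the logs that pull arm 1 before round $n$, involve only moments up to order $n-1$. The new population therefore generates exactly $P$. It follows that $\ell^{\mathsf{ad}}\ge z_1^\tau>z_1$. ∎

### D.3 Part (iii)

We generate $P$ using only the two means $\bar\ell$ and $\beta$. Note that $\alpha<\bar\ell<\beta$. For $u\in[0,1]$, write $u(1)=u$ and $u(0)=1-u$.

Let $|y|\le n-1$. The ratio of the likelihood of $y$ to $(1-\theta)^{n-1}$ is nondecreasing in $\theta$, so $\bar\ell\le p_y\le\beta$. Let $w_y$ be the unique law on $\{\bar\ell,\beta\}$ with mean $p_y$.

For $|y|\le n-2$, the tower property gives $p_y=\sum_{b\in\{0,1\}}p_y(b)\,p_{yb}$. Since $w_y$ is affine in $p_y$, we also have $w_y=\sum_bp_y(b)\,w_{yb}$. In particular,

$$
p_y(b)\,w_{yb}(\theta)\le w_y(\theta),\qquad\theta\in\{\bar\ell,\beta\}. \tag{9}
$$

Draw $\theta\sim w_\emptyset$, and pull arm 2 in the first round with probability $q$. After seeing the rewards $yb$ from arm 2, with $|yb|\le n-1$, pull it again with probability

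$$
\frac{q\;p_y(b)\,w_{yb}(\theta)}{\theta(b)\,w_y(\theta)},
$$

where $0/0=0$. Once arm 1 is pulled, stay on it. By (9), the displayed number is at most $q/\theta(b)$. This is at most $1$, because $\theta(b)\ge\min\{\alpha,1-\beta\}\ge q$.

Since $F(yb)=F(y)\,p_y(b)$, induction on $|y|\le n-1$ gives

$$
\mathbb P(\text{the mean is }\theta,\ y\text{ is observed, and arm 2 is pulled next})=q^{|y|+1}F(y)\,w_y(\theta).
$$

Summing over $\theta$, the probability of observing $y$ and pulling arm 2 next is $q^{|y|+1}F(y)$. Multiplying by $\theta(b)$ before summing, the probability of observing $yb$ is $q^{|y|+1}F(yb)$.

These probabilities determine the law of the log, and they are the same as under $P$. Hence $P\in\mathcal Q_2^{\mathsf{ad}}(\bar\ell)$. Together with (ii), this gives $\ell^{\mathsf{ad}}=\bar\ell$. ∎

## Appendix E. Proof of Theorem 1

Fix $m\in(m_a,1)$ and $\varepsilon>0$. Let $\tilde G\in\mathsf C$ satisfy $\mu(\rho_a)\ge m$ almost surely, and let $Q$ be the law of its log. Choose $\tilde\nu_a$ such that

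$$
\mu_1<\mu(\tilde\nu_a)<\min\{1,m+L_a\},\qquad\mathrm{KL}(\nu_a,\tilde\nu_a)\le\mathcal K_{\inf}(\nu_a,\mu_1)+\varepsilon .
$$

To obtain it, take a near-minimizer in the definition of $\mathcal K_{\inf}$ and mix it with $\nu_a$ until its mean falls in the required interval. By convexity, mixing does not increase the divergence.

Let $\tilde\nu$ agree with $\nu$ on the other arms. Arm $a$ is the unique optimal arm of $\tilde\nu$, and $(\tilde\nu,\tilde G)$ is admissible. Write $\tilde{\mathbb E}$ for expectation under this instance. The chain rule and the data-processing inequality give

$$
M\,\mathrm{KL}(P,Q)+\mathbb E[N_a(T)]\,\mathrm{KL}(\nu_a,\tilde\nu_a)\ge\mathrm{kl}\left(\frac{\mathbb E[N_a(T)]}T,\frac{\tilde{\mathbb E}[N_a(T)]}T\right).
$$

By consistency, the first argument on the right tends to $0$, and the second is $1-o(T^{\eta-1})$ for every $\eta>0$. Since $\mathrm{kl}(u,v)\ge(1-u)\ln\frac1{1-v}-\ln2$, we obtain

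$$
M\,\mathrm{KL}(P,Q)+\mathbb E[N_a(T)]\,\big(\mathcal K_{\inf}(\nu_a,\mu_1)+\varepsilon\big)\ge(1-o(1))\ln T. \tag{10}
$$

By Lemma 9(a), we may choose $\tilde G$ with $\mathrm{KL}(P,Q)=\mathcal J_a^{\mathsf C}(m)$.

For (i), divide (10) by $\ln T$ and let $T\to\infty$. Then let $\varepsilon\to0$ and $m\downarrow m_a$, using Lemma 9(b).

For (ii), choose $m$ with $\mathcal J_a^{\mathsf C}(m)=0$. The first term of (10) then vanishes for every $M$, and we let $\varepsilon\to0$. ∎

**Two-sided tolerances.** Inequality (10) uses consistency only on $(\nu,G)$ and $(\tilde\nu,\tilde G)$. It suffices to check that both can be chosen to satisfy the strict two-sided condition.

For Corollary 6(c), the true source means of arm 2 are within $d_1/2<1/4$ of $\mu_2$ when $n$ is large. Take for $\tilde G$ the imitation of Section C.3, with the mean of arm 2 raised from $1/2$ to $m<3/4$. Then $|\mu(\tilde\nu_2)-m|<1/4$, and (6) controls $\mathrm{KL}(P,Q)$ as $m\downarrow1/2$.

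For the three-round example, the true source means are within $0.25$ of $\mu_2$. Take for $\tilde G$ the population of Section D.3. Its means $11/26$ and $3/4$ are both at distance less than $0.3$ from any $\mu(\tilde\nu_2)\in(0.7,\,11/26+0.3)$.

In both cases, arm 1 has the same law in the sources and in the target.
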